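# Exact Identifiability and Efficient Recursive Identification of MIMO Wiener Systems with Gaussian Input

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multi-input multi-output (MIMO) Wiener systems are considered with white Gaussian input, a stable coprime linear part of known orders with full-rank leading coefficients, an arbitrary Borel nonlinearity, and i.i.d. observation noise of unknown law. A necessary and sufficient condition is given for identifiability of the linear part. Whenever it holds, a recursive algorithm with $O(\log^2k)$ memory yields estimates that obey a central limit theorem and a law of the iterated logarithm. No moment or growth condition is needed for this. If the nonlinearity is locally Lipschitz with polynomially bounded gradient and the noise has finite Fisher information, the estimates attain the semiparametric Cramér–Rao bound. For centered noise of finite variance, the nonlinearity is also estimated recursively, with rates under local smoothness.**

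***Index Terms*—Asymptotic efficiency, identifiability, law of the iterated logarithm, MIMO Wiener system, stochastic approximation.**

## I. Introduction

A Wiener system passes the output of a linear filter through a memoryless map. It is a standard model for plants with nonlinear sensors. Its identification is difficult because the signal between the two blocks is not measured.

MIMO Wiener systems are treated by subspace methods in [2]. Mu and Chen [1] give recursive nonparametric estimates under Gaussian input. They prove the almost sure rate $o(k^{-\nu})$, $\nu<1/2$, for the linear part, and strong consistency for the nonlinearity $f$. They require as many outputs as internal signals, polynomial growth of $f$, finite noise variance, and nonsingularity of $Q=Ef(v)v^T$. The last condition excludes every even $f$. For scalar systems, even nonlinearities are handled through finite impulse response models in [3], and prior information on $f$ is used in [4].

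Efficiency has been studied in neighboring models. The information matrix of a scalar Wiener system with polynomial $f$ is computed in [5]. Efficient estimates are given for saturated observations in [6], and for finite impulse response systems with unknown noise in [7]. For static index models, the efficient score is derived in [8]; see [9] for recent batch estimates under Gaussian design.

This note strengthens the theorems of [1] in three ways, keeping their assumptions on the input and the linear part.

1. Nonsingularity of $Q$ is replaced by a condition that is necessary and sufficient for identifiability (Theorem 1). It can hold with a single output, and even when $f$ ignores some internal signals.
2. Under this condition alone, a recursive estimate of the linear part satisfies a central limit theorem and an exact law of the iterated logarithm (Theorem 2). Under regularity conditions on $f$ and the noise, its covariance is the smallest possible (Theorem 3).
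3. For centered noise of finite variance, $f$ is estimated consistently under the same condition, with a rate where $f$ is smooth (Theorem 4).

To my knowledge, neither the exact condition nor an efficient estimate was previously available for this model.

Section II treats identifiability and the probabilistic tools. Section III defines the algorithms, which are analyzed in Sections IV and V. Examples and conclusions follow in Sections VI and VII. The algebraic proofs and one probabilistic proof are in the Appendix.

## II. The System, Its Identifiability and Probabilistic Properties

Consider
$$A(z)v_k=B(z)u_k,\qquad y_k=f(v_k)+\varepsilon_k, \tag{1}$$
where $u_k\in\mathbb R^m$, $v_k\in\mathbb R^n$, $y_k\in\mathbb R^l$, $z$ is the backward shift, and
$$A(z)=I+A_1z+\dots+A_pz^p,\qquad B(z)=B_1z+\dots+B_qz^q.$$
The integers $n,p,q\ge1$ are known, and $l$ is arbitrary. The system starts from rest, with $u_k=0$ for $k<0$. Only $u_k$ and $y_k$ are observed.

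**H1:** $\{u_k\}_{k\ge0}$ is i.i.d. $\mathcal N(0,I)$. The noise $\{\varepsilon_k\}$ is i.i.d. and independent of the input. The function $f$ is Borel.

**H2:** $A(z)$ and $B(z)$ are left coprime, $[A_p,B_q]$ has full row rank, and $\det A(z)\ne0$ for $|z|\le1$.

Collect the coefficients in $\theta\in\mathbb R^d$, $d=n^2p+nmq$. Let $\Theta$ be the set of parameters satisfying H2. It is open, because H2 consists of full-rank conditions on compact subsets of the Riemann sphere. A variable parameter is written $\vartheta$.

Put $H(z)=A^{-1}(z)B(z)=\sum_{i\ge1}H_iz^i$, with $H_i=0$ for $i\le0$. Write $H^{[L]}=[H_1,\dots,H_L]$ and $L_0=q+np$. By [1, Lemma 2, (14), (16)], under H2 the block matrix $\Gamma=(H_{q-i+j})_{1\le i\le p,\,1\le j\le np}$ has full row rank, and
$$[A_1,\dots,A_p]=-[H_{q+1},\dots,H_{q+np}]\Gamma^+,\qquad B_i=\sum_{j=0}^pA_jH_{i-j}. \tag{2}$$
Here $A_0=I$ and $^+$ denotes the pseudoinverse. In particular, $H^{[L_0]}$ has rank $n$, and $\Sigma=\sum_iH_iH_i^T>0$.

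### A. Identifiability

For nonsingular $P$, call $(PAP^{-1},PB)$ *similar* to $(A,B)$. Such a change can be absorbed in $f$.

Call two systems satisfying H1 and H2, with the same $n,p,q$, *equivalent* if $(\{u_k\}_{k\ge0},\{y_k\}_{k\ge k_0})$ has the same law in both for some $k_0$. The linear part is *identifiable* if every equivalent system has a similar linear part.

The directions that $f$ ignores form the subspace
$$\mathcal K=\{a\in\mathbb R^n:\ \text{for each }t\in\mathbb R,\ f(v+ta)=f(v)\text{ for a.e. }v\}.$$
If $C$ is a matrix with kernel $\mathcal K$, Fubini's theorem shows that $f(v)$ is a.e. equal to a function of $Cv$.

Let $\mathcal F$ be a countable family of bounded Borel functions that determines probability laws on $\mathbb R^l$, and put $F_\phi(v)=E\phi(f(v)+\varepsilon_0)$. With derivatives in the sense of distributions,
$$a\in\mathcal K\iff\partial_aF_\phi=0\quad\text{for all }\phi\in\mathcal F. \tag{3}$$
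Indeed, the right side says that, for each $t$, $f(v+ta)+\varepsilon_0$ and $f(v)+\varepsilon_0$ have the same law for a.e. $v$. No probability law is invariant under a nonzero shift.

**H3:** Either $\mathcal K=\{0\}$, or both of the following hold.

- (i) No $\mu\in\mathbb C$ and nonzero $x\in\mathcal K+\mathrm i\mathcal K$ satisfy $(\mu^pI+\mu^{p-1}A_1+\dots+A_p)x=0$.
- (ii) $q\le p$, and $w=0$ is the only row polynomial $w=w_1z+\dots+w_{p-1}z^{p-1}$ for which the coefficients of $z^{q+1},\dots,z^p$ in $wB$ all vanish.

Part (i) is an observability condition of Popov–Belevitch–Hautus type. Part (ii) is a rank condition on a block Toeplitz matrix. It holds if $p=q=1$, or if $q=1$ and $B_1$ has rank $n$. It fails if $p=q\ge2$.

**Theorem 1:** Assume H1 and H2. The linear part is identifiable if and only if H3 holds. If H3 fails, there are equivalent systems with the same $f$ and noise law whose parameters are arbitrarily close to $\theta$ but not similar to it.

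The next lemma is the infinitesimal form of sufficiency. Both results are proved in the Appendix.

**Lemma 1:** Assume H2 and H3, and let $\ker C=\mathcal K$. Let $\dot H$ be the derivative of $H_\vartheta$ at $\theta$ in a direction $\delta$. If $C\dot H=C'H$ for a constant matrix $C'$, then $\dot H=PH$ for a constant matrix $P$. Moreover, $\dot H=0$ only if $\delta=0$.

*Remark 1:* The assumptions of [1] imply H3. If $a\in\mathcal K$, then $Q\Sigma^{-1}a=\frac{d}{dt}Ef(v+ta)|_{t=0}=0$. Thus a nonsingular $Q$ forces $\mathcal K=\{0\}$.

The normalization $Q\Sigma^{-1}=I$ of [1] is not available here. Instead, fix an $mL_0\times n$ matrix $W$ such that $H^{[L_0]}W$ is nonsingular. Almost every $W$ qualifies, so it may be drawn at random. After a similarity, we may assume
$$\theta\in\mathcal M=\{\vartheta\in\Theta:H_\vartheta^{[L_0]}W=I\}. \tag{4}$$
Similarity by $I+tP$ changes $H_\vartheta^{[L_0]}W$ by $tP$. Hence the constraint has full rank, and $\mathcal M$ is a smooth manifold. Let $\Pi(\vartheta)$ be the orthogonal projector onto its tangent space. Let the columns of $U$ be an orthonormal basis of that space at $\theta$.

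### B. Probabilistic Properties

Let $v_k(\vartheta)=H_\vartheta(z)u_k$ and $X_k=[u_{k-1}^T,\dots,u_{k-L}^T]^T$ for a fixed $L$. Stack $X_k$, $v_k$, the first two derivatives of $v_k(\vartheta)$ at $\theta$, and enough of their lags in a vector $x_k$. Then $x_{k+1}=\Phi x_k+\Psi u_k$, with $\Phi$ stable and $x_0=0$. Restrict this system to its reachable subspace, and put $Z_k=(x_k,\varepsilon_k)$.

For large $k$, the law of the Markov chain $Z_k$ is equivalent to its stationary law, and it converges to that law in total variation. Therefore the almost sure bounds and limit laws below, which are unaffected by finitely many summands, need only be proved for the stationary chain. Unless stated otherwise, $E$ and the $L^r$ norms $\|\cdot\|_r$ refer to that chain.

Divide time into epochs $\mathcal I_s=\{2^s,\dots,2^{s+1}-1\}$. Write $\tilde O(a_s)$ for a quantity that is a.s. $O(s^ca_s)$ for some constant $c$.

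**Lemma 2:** Assume H1 and H2. There is a constant $c_0$ with the following properties.

(a) If $\varphi\in L^2$ is centered and $s_k=\sum_{j=1}^k\varphi(Z_j)$, then
$$\Big\|\max_{i\le k}|s_i|\Big\|_2\le c_0\sqrt k\,\|\varphi\|_2,\qquad \limsup_k\frac{|s_k|}{\sqrt{k\log\log k}}\le c_0\|\varphi\|_2\quad\text{a.s.}$$

(b) If the $\varphi_s$ are centered and $\|\varphi_s\|_4$ grows at most polynomially in $s$, then a.s., for all large $s$,
$$\max_{k\in\mathcal I_s}\Big|\sum_{j=2^s}^k\varphi_s(Z_j)\Big|\le c_0\big(\|\varphi_s\|_2+s^{-1}\big)\sqrt{2^s\log s}.$$

The proof is in the Appendix. By (a), Chebyshev's inequality and the Borel–Cantelli lemma,
$$\max_{k\in\mathcal I_s}\Big\|\sum_{j=2^s}^k\big(\varphi_s(Z_j)-E\varphi_s\big)\Big\|=\tilde O(2^{s/2}) \tag{5}$$
for any arrays $\varphi_s$ whose sizes and $L^2$ norms grow polynomially in $s$.

## III. Recursive Algorithms

### A. Preliminary Estimation of the Linear Subsystem

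Ordinary input-output correlations may all vanish, so we weight them. Families of weights are used to recover an index space in [10], and Gaussian-smoothed gradients in [11]. Evaluating an analytic function at a few random points is a device from [12].

Draw $n$ *probes* $(\omega_i,a_i)\in\mathbb R^l\times\mathbb R^{mL}$ independently from a density, independently of the data, and keep them fixed. Let $N_k$ be the $n\times mL$ matrix whose $i$th row is
$$\exp\Big(\omega_i^T\arctan y_k+\tfrac12\|X_k\|^2-\|X_k-a_i\|^2\Big)(X_k-a_i)^T,$$
with $\arctan$ taken componentwise. This is a bounded function of $(X_k,y_k)$. Define
$$M_k=M_{k-1}-\frac1k(M_{k-1}-N_k),\qquad M=EN_k. \tag{6}$$

**Lemma 3:** Assume H1, H2 and $L\ge L_0$. For almost every choice of probes, $M=CH^{[L]}$ for a matrix $C$ with $\ker C=\mathcal K$.

*Proof:* Write $\mathbf H=H^{[L]}$ and $F_\omega(v)=E\exp(\omega^T\arctan(f(v)+\varepsilon_0))$. Let $g(\omega,\cdot)$ be the convolution of $F_\omega$ with $\mathcal N(0,\Sigma-\mathbf H\mathbf H^T/2)$. This covariance is at least $\Sigma/2$, so $g$ is jointly real analytic.

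The vector $v_k-\mathbf HX_k$ is independent of $X_k$ and has covariance $\Sigma-\mathbf H\mathbf H^T$. The density of $X_k$ times $\exp(\|X\|^2/2-\|X-a\|^2)$ equals $2^{-mL/2}$ times the $\mathcal N(a,I/2)$ density. Differentiating in $a$ shows that the $i$th row of $M$ is
$$2^{-mL/2-1}\,\nabla_xg(\omega_i,\mathbf Ha_i)\,\mathbf H.$$

Gaussian convolution is injective on tempered distributions. Hence, by (3), $\nabla_xg(\omega,x)c$ vanishes identically if and only if $c\in\mathcal K$. In particular, all these gradients lie in $\mathcal K^\perp$.

Suppose the gradients at the first $i$ probes do not span $\mathcal K^\perp$. Choose a nonzero $c\in\mathcal K^\perp$ orthogonal to them. Since $\mathbf H$ is onto, $(\omega,a)\mapsto\nabla_xg(\omega,\mathbf Ha)c$ is a nonzero analytic function. It is a.s. nonzero at the next probe, which therefore raises the rank. Thus $n$ probes suffice. ■

From now on, take $L=L_0+np$. Write $M=[T_1,\dots,T_L]$, with $T_i=0$ for $i\le0$. If $M$ has rank $n$, put $Y=[T_1,\dots,T_{L_0}]$. Otherwise put
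$$Y^0=(T_{i+j})_{0\le i<np,\ q-p<j\le0},\quad Y^1=(T_{i+j})_{0\le i<np,\ 1\le j\le L_0},\quad Y=\Pi^0Y^1. \tag{7}$$
Here $\Pi^0$ is the orthogonal projector onto the left null space of $Y^0$, with $\Pi^0=I$ if $p=q$.

**Lemma 4:** Under H1–H3, and for probes as in Lemma 3, $Y$ and $H^{[L_0]}$ have the same row space. Hence $H^{[L_0]}=(YW)^+Y$.

The proof is in the Appendix. The preliminary estimate $\tilde\theta_k$ is obtained as follows.

1. Form $Y_k$ from $M_k$ as above. In the rank test and in $\Pi^0$, treat singular values below $k^{-1/4}$ as zero.
2. Insert the blocks of $(Y_kW)^+Y_k$ into (2).
3. Apply the similarity that brings the result onto $\mathcal M$.

### B. Efficient Estimation of the Linear Subsystem

For $\vartheta\in\Theta$, let $\Sigma(\vartheta)$ be the stationary covariance of $v_k(\vartheta)$. With $\partial_i=\partial/\partial\vartheta_i$, define
$$K_i(\vartheta)=E[\partial_iv_k(\vartheta)v_k(\vartheta)^T]\Sigma(\vartheta)^{-1},\qquad \xi_{i,k}(\vartheta)=\partial_iv_k(\vartheta)-K_i(\vartheta)v_k(\vartheta),$$
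$$\Xi_k(\vartheta)=[\xi_{1,k}(\vartheta),\dots,\xi_{d,k}(\vartheta)],\qquad J(\vartheta,\Lambda)=E[\Xi_k(\vartheta)^T\Lambda\,\Xi_k(\vartheta)].$$
The derivatives are outputs of the filters $A\,\partial_iv_k=(\partial_iB)u_k-(\partial_iA)v_k$. The expectations are computed from a Lyapunov equation.

We omit the argument when $\vartheta=\theta$. In the stationary chain, $\Xi_k$ and $v_k$ are jointly Gaussian and uncorrelated. Hence
$$\Xi_k\text{ is centered and independent of }(v_k,y_k). \tag{8}$$

Let $b_1,b_2,\dots$ enumerate the functions $\cos(\tau_1^Tv+\tau_2^Ty)$ and $\sin(\tau_1^Tv+\tau_2^Ty)$ with rational frequency vectors. Order them so that the frequency of $b_j$ has norm at most $j$. Their span is dense in $L^2$ of every probability law. Put $b^s=[b_1,\dots,b_s]^T$ and
$$\Omega_s=E[b^s(b^s)^T],\qquad \Delta_s=E[b^sv^T\Sigma^{-1}-\nabla_vb^s], \tag{9}$$
$$G_s=(\Omega_s+I/s)^{-1}\Delta_s,\quad \Lambda_s=\Delta_s^TG_s,\quad J_s=J(\theta,\Lambda_s),\quad V_s=(\Pi J_s\Pi)^+. \tag{10}$$

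The function $G_s^Tb^s$ is a score-matching approximation [13] to $\nabla_v\log p(y|v)$. It is defined even when this score does not exist. The recursion below averages Le Cam one-step corrections built from it. They have the form of the efficient score in [8].

Set $\vartheta_s=\tilde\theta_{2^s-1}$. During $\mathcal I_s$, run the filters with parameter $\vartheta_s$ from zero initial state, and call their outputs $\hat v_k$ and $\hat\Xi_k$.

Let $\hat\Omega_s,\hat\Delta_s$ be the sample versions of (9), accumulated during $\mathcal I_{s-1}$ from $(\hat v_k,y_k)$ and $\Sigma(\vartheta_{s-1})$. Obtain $\hat G_s,\hat V_s$ from them by (10), with $\vartheta_s$ in place of $\theta$. The final estimate is
$$\hat\theta_k=\hat\theta_{k-1}-\frac1k\Big(\hat\theta_{k-1}-\vartheta_s-\hat V_s\hat\Xi_k^T\hat G_s^Tb^s(\hat v_k,y_k)\Big),\qquad k\in\mathcal I_s. \tag{11}$$
If a required quantity is undefined, or a preliminary estimate is outside $\mathcal M$, the last two terms are replaced by zero for that epoch.

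The algorithm stores $O(\log^2k)$ numbers. It uses $O(\log^2k)$ operations per step and $O(\log^3k)$ more once per epoch. It does not need to know $\mathcal K$.

### C. Nonparametric Estimation of $f$

Fix $x\in\mathbb R^n$, an integer $\nu\ge0$, and $h_k=k^{-a}$. Let $\pi(t)$ list the monomials in $t\in\mathbb R^n$ of degree at most $\nu$, starting with $1$.

For $k\in\mathcal I_s$, let $w_k=1$ if $\hat v_k$ is defined, $k\ge2^s+s^2$, and $\|\hat v_k-x\|\le h_k$. Otherwise let $w_k=0$. From zero initial values, compute
$$R_k=R_{k-1}+w_k\pi(\hat v_k-x)\pi(\hat v_k-x)^T,\qquad r_k=r_{k-1}+w_k\pi(\hat v_k-x)y_k^T. \tag{12}$$
The estimate $\hat f_k(x)^T$ is the first row of $R_k^+r_k$. This is a recursive form of local polynomial regression [14].

## IV. Convergence and Efficiency of the Estimates for the Linear Subsystem

Throughout, (4) holds and the probes are as in Lemma 3.

**Lemma 5:** Under H1–H3, $\|\tilde\theta_k-\theta\|=O(\sqrt{\log\log k/k})$ a.s., and $\tilde\theta_k\in\mathcal M$ for all large $k$.

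*Proof:* By Lemma 2(a), $M_k-M$ has the stated order. Hence the thresholded ranks are eventually correct. Once they are, each step defining $\tilde\theta_k$ is smooth near the true value. By Lemma 4 and (2), their composition maps $M$ to $\theta$. ■

Define
$$\psi_k(\vartheta,G)=\Xi_k(\vartheta)^TG^Tb^s(v_k(\vartheta),y_k).$$

**Lemma 6:** Assume H1–H3.

(a) $E\psi_k(\theta,G)=0$ for every $G$, and $E\,\partial_\vartheta\psi_k(\theta,G_s)=-J_s$.

(b) $J_s$ is nondecreasing, and $U^TJ_sU>0$ for all large $s$.

*Proof:* (a) The first claim follows from (8). For the second, put $S_s=G_s^Tb^s$ and drop the time index. Then
$$\partial_j\psi_i=(\partial_j\xi_i)^TS_s+\xi_i^T(\nabla_vS_s)(\xi_j+K_jv).$$
By (8), the last term has mean $E[\xi_i^T(E\nabla_vS_s)\xi_j]$.

Differentiating the identity $E[\xi_i(\vartheta)v(\vartheta)^T]=0$ gives $E[(\partial_j\xi_i)v^T]=-E[\xi_i\xi_j^T]$. By joint normality,
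$$E[\partial_j\xi_i\mid v,\varepsilon]=-E[\xi_i\xi_j^T]\Sigma^{-1}v.$$
Thus the first term has mean $-E[\xi_i^TE(S_sv^T\Sigma^{-1})\xi_j]$. The two means add up to $-E[\xi_i^TG_s^T\Delta_s\xi_j]=-(J_s)_{ij}$.

(b) Monotonicity follows from
$$a^T\Lambda_sa=\max_{c\in\mathbb R^s}\big\{2c^T\Delta_sa-E(c^Tb^s)^2-\|c\|^2/s\big\}.$$
The spaces $\ker\Lambda_s=\ker\Delta_s$ decrease, so they are constant for large $s$. Let $a$ belong to all of them.

Let $\gamma$ be the density of $v$. For rational $\tau_2$, put $F(v)=Ee^{\mathrm i\tau_2^T(f(v)+\varepsilon_0)}$. By (9),
$$\int F(v)\,\partial_a\big(e^{\mathrm i\tau_1^Tv}\gamma(v)\big)\,dv=0$$
for rational $\tau_1$, and by continuity for all $\tau_1$. So the tempered distribution $\partial_a(\gamma F)-F\partial_a\gamma=\gamma\,\partial_aF$ has zero Fourier transform. By (3), $a\in\mathcal K$.

Now let $s$ be large, and let $\delta$ be a tangent vector with $\delta^TJ_s\delta=0$. Then $\Xi\delta\in\mathcal K$ a.s., that is,
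$$C\dot H=C\Big(\sum_i\delta_iK_i\Big)H.$$
Lemma 1 gives $\dot H=PH$. Tangency and (4) give $P=\dot H^{[L_0]}W=0$. Hence $\delta=0$. ■

For large $s$, it follows that
$$V_s=U(U^TJ_sU)^{-1}U^T,\qquad V_sJ_sU=U,\qquad V_s\downarrow V\ge0. \tag{13}$$
This defines $V$. Put $\zeta_k^{(s)}=V_s\psi_k(\theta,G_s)$.

**Lemma 7:** Under H1–H3, $\zeta_k^{(s)}$ converges in $L^2$ as $s\to\infty$. The limit $\zeta_k$ is a stationary ergodic martingale difference sequence with covariance $V$. If $\varepsilon_k\equiv0$, then $V=0$.

*Proof:* Fix $\eta\in\mathbb R^d$ and put $e_s=G_s\Xi V_s\eta$, so that $\eta^T\zeta^{(s)}=e_s^Tb^s$. For $s\le t$, pad $e_s$ with zeros to length $t$. For functions $e,e'$ of $\Xi$, define
$$\langle e,e'\rangle_t=E[e^T(\Omega_t+I/t)e'].$$
By (10) and (13),
$$\langle e_s,e_t\rangle_t=\eta^TV_sJ_sV_t\eta=\eta^TV_t\eta,\qquad \langle e_s,e_s\rangle_t\le\eta^TV_s\eta.$$
Expanding $\langle e_s-e_t,e_s-e_t\rangle_t$ and using (8), we obtain
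$$E|\eta^T(\zeta^{(s)}-\zeta^{(t)})|^2+\frac1tE\|e_s-e_t\|^2\le\eta^T(V_s-V_t)\eta. \tag{14}$$
Thus $\zeta^{(s)}$ is Cauchy in $L^2$. Letting first $t\to\infty$ and then $s\to\infty$ in (14) also gives $E\|e_t\|^2/t\to0$. Therefore
$$E|\eta^T\zeta^{(t)}|^2=\eta^TV_t\eta-E\|e_t\|^2/t\to\eta^TV\eta.$$

Suppose $b_i$ depends on $v$ only. Gaussian integration by parts shows that the $i$th row of $\Delta_s$ is zero. For bounded $g$ and $s\ge i$, it follows that
$$E[\eta^T\zeta^{(s)}b_i(v)g(\Xi)]=E[(\Omega_se_s)_i\,g(\Xi)]=-s^{-1}E[(e_s)_i\,g(\Xi)]\to0.$$
The products $b_i(v)g(\Xi)$ span a dense subspace of the square integrable functions of $(\Xi,v)$. Hence $E[\zeta_k\mid\Xi_k,v_k]=0$.

Now $\zeta_k$ is a function of $(\Xi_k,v_k,\varepsilon_k)$, and $\varepsilon_k$ is independent of all inputs and earlier noises. This gives the martingale property. If there is no noise, $\zeta_k$ equals its conditional mean and is zero. ■

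**Theorem 2:** Assume H1–H3 and the normalization (4). For almost every choice of probes, there is a constant $c$ such that
$$\hat\theta_k-\theta=\frac1k\sum_{j=1}^k\zeta_j^{(\lfloor\log_2j\rfloor)}+O\Big(\frac{\log^ck}{k}\Big)\quad\text{a.s.} \tag{15}$$
Moreover, with $V$ defined by (13),
$$\sqrt k(\hat\theta_k-\theta)\Rightarrow\mathcal N(0,V), \tag{16}$$
and for every $\eta\in\mathbb R^d$,
$$\limsup_{k\to\infty}\sqrt{\frac{k}{2\log\log k}}\ \eta^T(\hat\theta_k-\theta)=\sqrt{\eta^TV\eta}\quad\text{a.s.} \tag{17}$$

*Proof:* **Step 1: the estimated gains.** By Lemma 5, $\vartheta_s-\theta=\tilde O(2^{-s/2})$.

On a small closed ball around $\theta$, the impulse responses of $v_k(\vartheta)$, $\Xi_k(\vartheta)$ and their first two derivatives decay at a uniform exponential rate. Also, $\|u_k\|=O(\sqrt{\log k})$ a.s. These signals are therefore $\tilde O(1)$, uniformly on the ball and over $k\in\mathcal I_s$. Restarting the filters causes errors $\tilde O(\rho^{k-2^s})$ with $\rho<1$, whose sum over an epoch is $\tilde O(1)$.

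The function $b^s$ and its first two derivatives are bounded by a power of $s$. Hence, by (5), $\hat\Omega_s-\Omega_s$ and $\hat\Delta_s-\Delta_s$ are $\tilde O(2^{-s/2})$.

The regularized inverses in (10) have operator norm at most $s$. Furthermore,
$$V_s=(\Pi J_s\Pi+I-\Pi)^{-1}-(I-\Pi),$$
and this inverse is bounded for large $s$ by Lemma 6(b). Consequently,
$$\hat G_s-G_s=\tilde O(2^{-s/2}),\qquad \hat V_s-V_s=\tilde O(2^{-s/2}). \tag{18}$$

**Step 2: expansion within an epoch.** Since $\psi_j$ is linear in $G$, Taylor's formula gives, uniformly over $j\in\mathcal I_s$,
$$\psi_j(\vartheta_s,\hat G_s)=\psi_j(\theta,G_s)+\psi_j(\theta,\hat G_s-G_s)+\partial_\vartheta\psi_j(\theta,G_s)(\vartheta_s-\theta)+\tilde O(2^{-s}).$$
Here $y_j$ is held fixed, so $f$ is never differentiated.

Sum over the first $N\le2^s$ indices of the epoch. The second term gives a linear combination of the centered sums of the entries of $\Xi_jb_i(v_j,y_j)$, $i\le s$. By (5) and (18), it contributes $\tilde O(1)$. By (5) and Lemma 6(a), the third term contributes $-NJ_s(\vartheta_s-\theta)+\tilde O(1)$.

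The whole sum is $\tilde O(2^{s/2})$. Multiplying it by $V_s$ instead of $\hat V_s$ therefore changes the result by $\tilde O(1)$.

Both $\vartheta_s$ and $\theta$ lie on $\mathcal M$, so their difference is within $\tilde O(2^{-s})$ of the tangent space. By (13),
$$V_sJ_s(\vartheta_s-\theta)=\vartheta_s-\theta+\tilde O(2^{-s}).$$
The preliminary error thus cancels. Uniformly in $N$,
$$\sum_j\Big(\vartheta_s-\theta+\hat V_s\hat\Xi_j^T\hat G_s^Tb^s(\hat v_j,y_j)\Big)=\sum_j\zeta_j^{(s)}+\tilde O(1).$$
Since (11) computes a running mean, summing over epochs proves (15).

**Step 3: the limit theorems.** Put $D_k=\sum_{j\le k}(\zeta_j^{(\lfloor\log_2j\rfloor)}-\zeta_j)$. By Lemmas 2(a) and 7,
$$\|D_k\|_2=O\Big(\sum_{s\le\log_2k}2^{s/2}\|\zeta^{(s)}-\zeta\|_2\Big)=o(\sqrt k).$$

Next fix $t$, and write $\zeta^{(s)}-\zeta=(\zeta^{(s)}-\zeta^{(t)})+(\zeta^{(t)}-\zeta)$. The first part has polynomially growing $L^4$ norm, so Lemma 2(b) applies to it. Lemma 2(a) applies to the second. Hence, with $c_1$ independent of $t$,
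$$\limsup_k\frac{\|D_k\|}{\sqrt{k\log\log k}}\le c_1\|\zeta^{(t)}-\zeta\|_2\quad\text{a.s.}$$
Letting $t\to\infty$ shows that this upper limit is zero.

Stationary ergodic square integrable martingale differences satisfy the central limit theorem [15] and the Hartman–Wintner law of the iterated logarithm [16]. Applying these to $\eta^T\zeta_j$ proves (16) and (17). ■

To compare $V$ with an information bound, we add a regularity condition. The algorithm is unchanged.

**H4:** $f$ is locally Lipschitz, and $\|\nabla f\|$ grows at most polynomially. The noise has a density $p_\varepsilon$ with $\sqrt{p_\varepsilon}\in W^{1,2}(\mathbb R^l)$.

Write $\varrho=-\nabla p_\varepsilon/p_\varepsilon$, as a column, and $I_\varepsilon=E\varrho(\varepsilon_0)\varrho(\varepsilon_0)^T$. Let $\theta(t)$ be a smooth local parametrization of $\mathcal M$ with $\theta(0)=\theta$ and derivative $U$ at $0$. Let $P_t$ be the law of the data when the linear part is $\theta(t)$, the noise density is $p_\varepsilon$, and the nonlinearity is
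$$f_t(v)=f\Big(v-\sum_i(Ut)_iK_iv\Big).$$

**Theorem 3:** Assume H1–H4 and (4). Then
$$V=U(U^TJU)^{-1}U^T,\qquad J=E[\Xi^T\Lambda\Xi],\qquad \Lambda=E[\nabla f(v)^TI_\varepsilon\nabla f(v)]. \tag{19}$$
Every sequence of estimates $\theta_k^*$ satisfies, for every $\eta$,
$$\sup_{r>0}\ \liminf_{k\to\infty}\ \sup_{\|t\|\le r/\sqrt k}\ kE_{P_t}|\eta^T(\theta_k^*-\theta(t))|^2\ge\eta^TV\eta. \tag{20}$$
For almost every choice of probes and every $h$, $\sqrt k(\hat\theta_k-\theta(h/\sqrt k))\Rightarrow\mathcal N(0,V)$ under $P_{h/\sqrt k}$. Thus $\hat\theta_k$ is regular and efficient in this family.

*Proof:* Put $S=\nabla f(v)^T\varrho(y-f(v))$. Integrating by parts first in $v$ and then in $\varepsilon$ gives
$$E[b^sv^T\Sigma^{-1}]=E[\nabla_vb^s+\nabla_yb^s\,\nabla f]=E[\nabla_vb^s]+E[b^sS^T].$$
Thus $\Delta_s=E[b^sS^T]$, and $G_s$ minimizes $E\|S-G^Tb^s\|^2+\|G\|_F^2/s$.

The minimum equals $\operatorname{tr}(\Lambda-\Lambda_s)$, where $\Lambda_s\le\Lambda$. It tends to zero because the $b_j$ have dense span. Hence $\Lambda_s\to\Lambda$ and $G_s^Tb^s\to S$ in $L^2$. This proves (19) and shows that $\zeta_k=V\Xi_k^TS(v_k,y_k)$.

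The law of the input does not depend on $t$. Given the input, the observations are independent, and $P_{h/\sqrt k}$ shifts the $j$th one by
$$a_{jk}=f\big(v_j+k^{-1/2}\Xi_jUh+O(k^{-1})\big)-f(v_j).$$
The remainder is bounded as shown in every $L^r$, uniformly in $j$. Rademacher's theorem and dominated convergence give
$$\sum_{j\le k}\|a_{jk}-k^{-1/2}\nabla f(v_j)\Xi_jUh\|^2\to0\quad\text{in probability}.$$
In particular, $\sum_j\|a_{jk}\|^2=O_P(1)$ and $\max_j\|a_{jk}\|=o_P(1)$.

By H4, the location family of $p_\varepsilon$ is differentiable in quadratic mean. For shifts with the two properties just stated, Le Cam's expansion [17] gives the log likelihood ratio
$$\sum_ja_{jk}^T\varrho(\varepsilon_j)-\frac12\sum_ja_{jk}^TI_\varepsilon a_{jk}+o_P(1).$$
By the ergodic theorem and (8), this equals
$$k^{-1/2}\sum_{j\le k}h^TU^T\Xi_j^TS(v_j,y_j)-\tfrac12h^TU^TJUh+o_P(1).$$
So the family is locally asymptotically normal with information $U^TJU$. The Hájek–Le Cam local asymptotic minimax theorem [17] yields (20).

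Finally, $E[\zeta\,S^T\Xi Uh]=VJUh=Uh$. By Le Cam's third lemma, $\sqrt k(\hat\theta_k-\theta)\Rightarrow\mathcal N(Uh,V)$ under $P_{h/\sqrt k}$. This is the last assertion. ■

*Remark 2:* In the family $P_t$, the noise law is known and $f$ is known up to a linear change of its argument. Algorithm (11) uses neither piece of information and still has the optimal limit law.

## V. Convergence of the Estimates for the Nonlinearity

**H5:** $E\varepsilon_k=0$ and $E\|\varepsilon_k\|^2<\infty$.

Some regularity of $f$ at the point of estimation is necessary, since changing $f$ at one point gives an equivalent system.

**Theorem 4:** Assume H1–H3, H5 and (4). For almost every choice of probes, the following hold.

(a) Let $x$ be a Lebesgue point of $f$, and let $f$ be bounded near $x$. If $\nu=0$ and $0<a<\min(1/n,1/2)$, then $\hat f_k(x)\to f(x)$ a.s.

(b) Let $\beta>0$ satisfy $2\beta+n>2$, and take $\nu=\lceil\beta\rceil-1$ and $a=1/(2\beta+n)$. Suppose that near $x$, $f(v)=\mathcal T(v-x)+O(\|v-x\|^\beta)$ for a polynomial $\mathcal T$ of degree at most $\nu$. Then
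$$\hat f_k(x)-f(x)=O_P\big(k^{-\beta/(2\beta+n)}\big),\qquad \hat f_k(x)-f(x)=O\big(k^{-\beta/(2\beta+n)}\log k\big)\quad\text{a.s.}$$

The exponent in (b) is the optimal one for static regression with observed regressors [14].

*Proof:* In both cases, $a<1/2$ and $a(n+2\nu)<1$. By Step 1 of Theorem 2, for $j\in\mathcal I_s$ with $j\ge2^s+s^2$,
$$\|\hat v_j-v_j\|=\tilde O(2^{-s/2})=o(h_j). \tag{21}$$

Write $h=h_{2^s}$. If $\|\varphi_s\|_2^2=O(h^n)$, then Lemma 2(a) and the geometric growth of $2^sh^n$ give
$$\sum_{j\in\mathcal I_s}\varphi_s(v_j)=2^sE\varphi_s+o(2^sh^n)\quad\text{a.s.} \tag{22}$$
Taking the indicator of $\{\|v-x\|\le2h\}$ shows that $\sum_{j\in\mathcal I_s}w_j=O(2^sh^n)$.

Choose finitely many distinct points $t_i$ in the open unit ball with $\sum_i\pi(t_i)\pi(t_i)^T>0$. Choose $\delta>0$ so that the balls of radius $2\delta$ around them are disjoint and lie in the unit ball, and so that positivity holds uniformly when each $t_i$ moves in its ball.

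Put $h'=h_{2^{s+1}}$. By (22), for each $i$ at least a constant multiple of $2^sh^n$ indices $j\in\mathcal I_s$ satisfy $\|(v_j-x)/h'-t_i\|\le\delta$. By (21), all but at most $s^2$ of these have $w_j=1$ and $\|(\hat v_j-x)/h'-t_i\|\le2\delta$.

Let $\mathcal D_k$ be diagonal, with entry $h_k^i$ for each monomial of degree $i$. Using the last completed epoch, we obtain, for some $c>0$ and all large $k$,
$$\mathcal D_k^{-1}R_k\mathcal D_k^{-1}\ge c\,kh_k^nI. \tag{23}$$

Write $y_j=\mathcal T(\hat v_j-x)+e_j+\varepsilon_j$, with $\mathcal T=f(x)$ in case (a). Algorithm (12) reproduces $\mathcal T$ exactly, so it remains to bound the effects of $e_j$ and $\varepsilon_j$.

In case (a), apply (22) to $\|f(v)-f(x)\|1_{\{\|v-x\|\le2h\}}$. Since $x$ is a Lebesgue point, $\sum_{j\le k}w_j\|e_j\|=o(kh_k^n)$. By (23), the resulting error is $o(1)$.

In case (b), (21) and $a\beta<1/2$ give $w_je_j=O(h_j^\beta)$. For $i\le\nu$ we have $a(n+i+\beta)<1$, so summing over epochs gives
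$$\sum_{j\le k}w_j\|\hat v_j-x\|^i\|e_j\|=O(kh_k^{n+i+\beta}).$$
By (23), the resulting error is $O(h_k^\beta)$.

Finally, $\hat v_j$ depends only on the inputs and on noises before time $j$. For a monomial of degree $i$, the noise term in $r_k$ is therefore a martingale. Its predictable variation is a.s. $O(kh_k^{n+2i})$, and $kh_k^{n+2i}$ is a positive power of $k$.

By Lenglart's inequality, this martingale is $O_P((kh_k^{n+2i})^{1/2})$. By the martingale convergence theorem and Kronecker's lemma, it is a.s. $O((kh_k^{n+2i})^{1/2}\log k)$. By (23), the noise contributes $O_P((kh_k^n)^{-1/2})$ to the error, and a.s. $O((kh_k^n)^{-1/2}\log k)$. Both assertions follow. ■

## VI. Examples

*Example 1 (identifiability):* Assume H1 and H2, with $n=2$ and one output. If $f(v)=\|v\|^2$, then $\mathcal K=\{0\}$. Theorem 2 applies for all orders, although the output signal is uncorrelated with the input at every lag.

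If $f(v)$ is the square of the first coordinate of $v$, then $\mathcal K$ is the second coordinate axis. For $p=q=1$, the whole linear part is identifiable exactly when $(A_1)_{12}\ne0$. For $p=q=2$, it is never identifiable.

*Example 2 (efficiency):* Let $v_k=\alpha v_{k-1}+u_{k-1}$ be scalar, with $|\alpha|<1$ and $W=[1,0]^T$. Let $\varepsilon_k\sim\mathcal N(0,\sigma^2)$, and let $f$ be Lipschitz with $Ef'(v)\ne0$.

The estimate of $\alpha$ in [1] is the ratio of the sample correlations at lags two and one. Its linearization contains the term $\varepsilon_k(u_{k-2}-\alpha u_{k-1})/Ef'(v)$, which is uncorrelated with all the others. Its asymptotic variance is therefore at least $\sigma^2(1+\alpha^2)/(Ef'(v))^2$.

For the parameter $\alpha$,
$$E\xi^2=\frac{1+\alpha^2}{(1-\alpha^2)^3}-\frac{\alpha^2}{(1-\alpha^2)^3}=\frac1{(1-\alpha^2)^3}.$$
By (19), the asymptotic variance of (11) is $\sigma^2(1-\alpha^2)^3/E[f'(v)^2]$. It is smaller by a factor of at least $(1+\alpha^2)/(1-\alpha^2)^3$, which exceeds $263$ at $\alpha=0.9$.

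## VII. Conclusion

Under H1 and H2, the linear part of a MIMO Wiener system is either unidentifiable or recursively identifiable at the iterated logarithm rate, and H3 decides which case occurs. Under H4, the same recursion is asymptotically efficient. The results concern a fixed system as the sample size grows; no uniform finite-sample bound is claimed. Unknown orders, non-Gaussian inputs, and the optimality of $V$ without H4 are not treated.

## Appendix

### A. Algebraic Preliminaries

Series are formal Laurent series with finitely many negative powers. The degree of a Laurent polynomial is its highest power. Let $\ker C=\mathcal K$.

By coprimeness, $AU_1+BU_2=I$ for some polynomial matrices $U_1,U_2$. If Laurent polynomial rows satisfy $\alpha H=\beta$, then $w=\alpha A^{-1}=\alpha U_1+\beta U_2$ is a Laurent polynomial. It is a polynomial if $\alpha$ and $\beta$ are. Thus
$$\alpha H=\beta\ \Longrightarrow\ (\alpha,\beta)=(wA,wB). \tag{24}$$
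Since $[A_p,B_q]$ has full row rank,
$$w\ne0\ \Longrightarrow\ \deg wA=\deg w+p\ \text{ or }\ \deg wB=\deg w+q. \tag{25}$$

Let $\mathcal H$ be the real span of the rows of $H$. Let $\mathcal V$ be the span of the rows of $z^iH$, $1\le i\le p$, and of $z^jI_m$, $1\le j\le q$.

These $np+mq$ rows are independent. Indeed, a relation among them has the form (24), with $w$ constant by (25), and then $w=\alpha(0)=0$. It follows that $H$ determines $\theta$, and that two parameters in $\Theta$ are similar exactly when they have the same $\mathcal H$.

Since $H=B-(A-I)H$, we also have $\mathcal H\subset\mathcal V$. Define
$$\mathcal N=\{h:z^ih\in\mathcal V\text{ for }0\le i\le p\}\supset\mathcal H.$$
Say that a row $h$ has

- *type I* if $h=\alpha H+\beta$, with polynomial rows $\alpha,\beta$ and $\beta(0)=0$;
- *type II* if $h=\alpha'H+\beta'$, with Laurent polynomial rows satisfying $\deg\alpha'\le0$ and $\deg\beta'\le q-p$.

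Type I is preserved under multiplication by polynomials in $z$, and type II under multiplication by polynomials in $z^{-1}$.

**Lemma 8:** Assume H2.

(a) $\mathcal N$ consists exactly of the rows that have both types.

(b) $\mathcal N=\mathcal H$ if and only if H3(ii) holds.

(c) Suppose H3(i) holds for $\theta$, and let $\theta'\in\Theta$. Let $G$ be an $n\times m$ series. Suppose that, relative to $\theta'$, the rows of $AG$ and $CG$ have type I, and the rows of $z^{-p}AG$ and $CG$ have type II. Then the rows of $G$ lie in $\mathcal N_{\theta'}$.

*Proof:* (a) If $h\in\mathcal N$, the cases $i=0$ and $i=p$ give the two types. Conversely, if $h$ has both types, (24) gives a Laurent polynomial $w$ with
$$\alpha-\alpha'=wA,\qquad\beta'-\beta=wB. \tag{26}$$
For $0\le i\le p$, split $z^iw=w_++w_-$, where $w_+$ is a polynomial and $\deg w_-<0$. Then
$$z^ih=(z^i\alpha-w_+A)H+(z^i\beta+w_+B).$$
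Both brackets are polynomials, and the second vanishes at $0$. They also equal $z^i\alpha'+w_-A$ and $z^i\beta'-w_-B$, so their degrees are at most $p$ and $q$. Hence $z^ih\in\mathcal V$.

(b) If $q>p$, then $h=z[1,0,\dots,0]$ has both types. It is not in $\mathcal H$, by (24) and (25). So assume $q\le p$.

Suppose H3(ii) holds and $h\in\mathcal N$. In (26), absorb the polynomial part of $w$ into $(\alpha,\beta)$, and the part of degree at most $-p$ into $(\alpha',\beta')$. This preserves both representations. Now $w$ contains only the powers $z^{-p+1},\dots,z^{-1}$.

The row $wB=\beta'-\beta$ has no power $z^j$ with $q-p<j\le0$. Applying H3(ii) to $z^pw$ gives $w=0$. Then $\alpha=\alpha'$ is constant and $\beta=\beta'=0$, so $h\in\mathcal H$.

Conversely, suppose $z^pw\ne0$ violates H3(ii). Let $\alpha$ and $-\beta$ be the parts of $wA$ and $wB$ with positive powers, and define $\alpha',\beta'$ by (26). Then $h=\alpha H+\beta$ has both types, with $\deg\alpha<p$ and $\deg\beta<q$.

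If $h=cH$ for a constant row $c$, then (24) and (25) give $\alpha=c$ and $\beta=0$. Since $\alpha(0)=0$, also $\alpha=0$. Hence $\deg wA\le0$ and $\deg wB\le q-p$. This contradicts (25), because $\deg w>-p$.

(c) Put $\tilde A(\mu)=\mu^pA(1/\mu)$. By H3(i), stacking $C$ below $A(z)$, or below $\tilde A(\mu)$, gives a matrix of full column rank at every complex argument. These matrices therefore have polynomial left inverses:
$$E_1(z)A(z)+E_2(z)C=I,\qquad E_3(z^{-1})z^{-p}A(z)+E_4(z^{-1})C=I. \tag{27}$$
Multiply both identities on the right by $G$ and use (a). ■

### B. Proof of Theorem 1

*Sufficiency.* Let $\theta'$ belong to an equivalent system. For each $L\ge L_0$, choose probes for which Lemma 3 applies to both systems. They give the same matrix $M$. Thus $CH^{[L]}=C'H'^{[L]}$ for some $C'$. This $C'$ does not depend on $L$, because $H'^{[L_0]}$ has full row rank. Hence $CH=C'H'$.

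If $\mathcal K=\{0\}$, this already gives $\mathcal H_\theta=\mathcal H_{\theta'}$. Otherwise apply Lemma 8(c) with $G=H$, using $AH=B$. The rows of $H$ lie in $\mathcal N_{\theta'}$, so $\mathcal V_\theta\subset\mathcal V_{\theta'}$. These spaces have the same dimension and hence coincide. By Lemma 8(b),
$$\mathcal H_{\theta'}\subset\mathcal N_{\theta'}=\mathcal N_\theta=\mathcal H_\theta.$$
Both outer spaces have dimension $n$, so $\theta'$ is similar to $\theta$.

*Necessity.* It suffices to construct parameters $\theta_t\to\theta$, not similar to $\theta$, with $CH_{\theta_t}=CH$. Indeed, $f(v)$ is a.e. a function of $Cv$, and both internal signals have densities at all large times. The same $f$ and noise then give equivalent systems.

Suppose H3(i) fails at $(\mu,x)$. Then $A(z)x/(1-\mu z)$ is a polynomial of degree less than $p$. Taking real parts coefficientwise, put
$$N(z)=\operatorname{Re}\frac{z\,x\bar x^T}{1-\mu z}.$$
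Let $\theta_t$ correspond to $(A(I+tN),B)$. It lies in $\Theta$ for small $t$. Since $CN=0$, we have $CH_{\theta_t}=C(I+tN)^{-1}H=CH$. The trace of $A_1$, which is invariant under similarity, changes by $t\|x\|^2$.

Suppose instead that $\mathcal K\ne\{0\}$ and H3(ii) fails. Choose a nonzero $x\in\mathcal K$ and, by Lemma 8(b), a row $h\in\mathcal N\setminus\mathcal H$. Put $H^t=H+txh$.

For small $t$, the rows of $z^iH^t$, $1\le i\le p$, and $z^jI_m$, $1\le j\le q$, still form a basis of $\mathcal V$. Expanding the rows of $H^t$ in this basis gives $\theta_t\to\theta$ with $H_{\theta_t}=H^t$. We have $CH^t=CH$, while $\mathcal H_{\theta_t}\ne\mathcal H$ for $t\ne0$. ■

### C. Proofs of Lemmas 1 and 4

*Proof of Lemma 1:* Differentiation gives $A\dot H=\dot B-\dot AH$. If $\dot H=0$, independence of the generators of $\mathcal V$ gives $\delta=0$.

The first assertion is immediate if $\mathcal K=\{0\}$. Otherwise, the rows of $A\dot H$ have type I, those of $z^{-p}A\dot H$ have type II, and those of $C\dot H=C'H$ have both types. By Lemma 8(b) and (c), the rows of $\dot H$ lie in $\mathcal H$. ■

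*Proof of Lemma 4:* The case $\operatorname{rank}M=n$ follows from Lemma 3. Otherwise $\mathcal K\ne\{0\}$, so H3(i) and (ii) hold. Put $T=CH$, and let $[\cdot]_+$ retain the positive powers of a series.

The row space of $Y$ consists of the first $L_0$ coefficients of the rows $[\lambda T]_+$, where $\lambda=\sum_{0\le i<np}\lambda_iz^{-i}$ and $\lambda T$ has no power $z^j$ with $q-p<j\le0$. Each such row has type II.

It also has type I, because $h\mapsto[z^{-1}h]_+$ preserves type I. To see this, use $AH=B$ to arrange $\alpha(0)=0$ in $h=\alpha H+\beta$, then divide by $z$ and drop the constant term. By Lemma 8, $[\lambda T]_+\in\mathcal H$.

Conversely, (27) shows that $H-E_4(z^{-1})T$ is a Laurent polynomial of degree at most $q-p$. So is
$$\det\tilde A(z^{-1})\,T=C\operatorname{adj}\tilde A(z^{-1})\,z^{-p}B.$$
Since $\det\tilde A$ is monic of degree $np$, division lets us replace $E_4$ by a polynomial of degree less than $np$. Every row of $H$ is then of the form $[\lambda T]_+$ above.

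Finally, $Y=RH^{[L_0]}$ with $R$ of full column rank, and (4) gives $R=YW$. ■

### D. Proof of Lemma 2

Choose coordinates in which the stationary $x_k$ is standard normal, and let $\mathcal P$ be the transition operator of $Z_k$. The maximal correlation of two jointly Gaussian vectors equals their largest canonical correlation [18, Ch. 10]. Hence $\|\mathcal P^k\varphi\|_2\le\|\Phi^k\|\|\varphi\|_2$ for centered $\varphi$ and $k\ge1$. Interpolation with the trivial $L^\infty$ bound gives exponential decay in $L^4$ as well.

We use Gordin's martingale decomposition; see [15]. The function $\chi=\sum_{k\ge0}\mathcal P^k\varphi$ satisfies $\|\chi\|_r\le c\|\varphi\|_r$ for $r=2,4$, and
$$\varphi(Z_j)=d_j+\mathcal P\chi(Z_{j-1})-\mathcal P\chi(Z_j),\qquad d_j=\chi(Z_j)-\mathcal P\chi(Z_{j-1}).$$
The $d_j$ are stationary ergodic martingale differences.

(a) Apply Doob's inequality and [16] to $d_j$. For the telescoping terms, use $E\max_{0\le j\le k}|\mathcal P\chi(Z_j)|^2\le(k+1)\|\chi\|_2^2$ and $\mathcal P\chi(Z_k)=o(\sqrt k)$ a.s.

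(b) Let $\chi_s$ correspond to $\varphi_s$. By the fourth moment bound and the Borel–Cantelli lemma, the telescoping terms in epoch $s$ are a.s. $O(2^{s/3})$.

The sum of the quadratic and predictable variations of the martingale over the epoch is at most
$$\sum_{j\in\mathcal I_s}\big[2\chi_s^2(Z_j)+3\mathcal P(\chi_s^2)(Z_{j-1})\big].$$
This has mean $5\cdot2^s\|\chi_s\|_2^2$ and, by (a), variance $O(2^s\|\chi_s\|_4^4)$. It is therefore a.s. eventually at most $\kappa_s=2^s(5\|\chi_s\|_2^2+s^{-2})$.

For a square integrable martingale $\mathsf M$ and real $t$, the process $\exp\{t\mathsf M-t^2([\mathsf M]+\langle\mathsf M\rangle)/2\}$ is a supermartingale [19]. Its maximal inequality gives
$$P\Big(\max|\mathsf M|\ge2\sqrt{\kappa_s\log s},\ \ [\mathsf M]+\langle\mathsf M\rangle\le\kappa_s\Big)\le2s^{-2}.$$
The Borel–Cantelli lemma completes the proof. ■
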